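# Minimum heat dissipation and implementation costs for Maxwell's demons with partial observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least heat a feedback controller (a demon) must release to hold a linear stochastic system at a prescribed covariance, when it can read only some coordinates or only a noisy measurement. The system is assumed observable, with non-degenerate noise. The covariance must be compatible with the actuators and strictly larger than the Kalman-Bucy error covariance. The demon may be any nonlinear, time-varying Langevin device with finitely many coordinates and additive noise, whose lossless part preserves phase-space volume. The least heat rate is $kT$ times the largest rate of entropy increase among the noise models that the demon cannot tell apart. It does not depend on the actuators, is approached by linear demons, and is the value of a semidefinite program. For a capacitor cooled through a noisy voltmeter it is Carnot's formula, with absolute zero moved to the lowest temperature reachable by feedback. We also find the exact cost of the cold resistor that implements the maximum work demon, among passive linear time-invariant circuits. The non-equilibrium Landauer cost postulated by Sandberg *et al.* holds for reciprocal circuits and fails when circulators are allowed.

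---

Maxwell's demon draws work from a single heat bath, and the second law survives because the demon must release heat of its own [1]. The work is bounded by the transfer entropy $I_c$ from system to measurement [2]. Sandberg, Delvenne, Newton and Mitter [3] found the maximum work for a linear system under noisy continuous measurement. It is extracted by a Kalman-Bucy filter with infinite feedback gain, which cools the system to a temperature $T_{\min}$. They built this demon from a refrigerated resistor, argued that every implementation releases heat at a rate of at least $2kT\dot I_c$, and postulated a non-equilibrium Landauer principle to explain the cost. Behind their argument lies a question that concerns every feedback loop. Given a sensor and a task, what is the least heat any controller must release?

For the task of maintaining a steady state, the answer is known when the controller has access to the whole state. It is $kT$ times the rate at which the system's entropy would increase if the control were switched off [4]. The same rate bounds the information the controller needs [5]. A controller with partial observations must also store and process information about coordinates it cannot see. Its cost has been bounded through the information flow into a given memory [6–9], and studied for a prescribed input-output strategy [10]. We know of no exact minimum over all controllers in this case.

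Our first contribution is this minimum for linear systems. Let $\Pi$ be the covariance to be maintained, and let $\mathcal L\Pi$ be its rate of change without control. Under the assumptions of Sections I–III, the least heat rate is
$$
\inf \dot W_{\rm impl}=\frac{kT}{2}\,\max_{\Delta\in\mathcal K}\ \mathrm{Tr}\big[(\Pi+\Delta)^{-1}\mathcal L\Pi\big]. \tag{1}
$$
Each $\Delta\in\mathcal K$ describes a different noise model of the system, with the same behavior at the demon's terminals. The term $\Delta=0$ is the full-access cost. The demon must obey the second law in every one of these models, and we prove that nothing else constrains it.

Our second contribution is to work out Eq. (1) for noisy measurements. For the circuit of [3], holding the capacitor at a temperature $T_{\min}<T_C<T$ extracts a power $\dot W$ and costs
$$
\inf\dot W_{\rm impl}=\frac{T}{T_C-T_{\min}}\,\dot W . \tag{2}
$$
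A demon that sees only the noisy measurement therefore cannot reach maximum work at finite cost, although the transfer entropy rate stays finite. We also determine when the cost $2kT\dot I_c$ is correct for passive circuits wired directly to the capacitor.

Several of our tools come from control theory. The set $\mathcal K$ is classical in stochastic realization theory [11,12]. The conditions for a covariance to be assignable are known [13,14], and our controller is built by a version of the elimination argument of [15]. Minimizing directed information under a quadratic constraint also leads to a semidefinite program [16], and one particular $\Delta$ corresponds to the reduction to the Kalman estimate used in rate-cost theory [17]. Those works count bits in a channel. We count heat, including that of the filter, and we find that the whole set $\mathcal K$ is needed.

Sections I and II define the system and the demon. Section III states the main theorems, and Section IV applies them to cooling. Section V treats circuit implementations, and Section VI discusses the results. The proofs are in Appendices A–D.

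## I. System model

The system has state $s=(y,x)\in\mathbb R^n$ and obeys
$$
ds=As\,dt+B\,dq+N^{1/2}dw. \tag{3}
$$
Here $w$ is a standard Brownian motion, $N\succeq0$, and $B$ has full column rank. The demon chooses $q$, which in a circuit is the delivered charge. It can read $y$ but not $x$. Subscripts $y$ and $x$ denote blocks of matrices. Without control, a covariance $\Pi$ changes at the rate
$$
\mathcal L\Pi\equiv A\Pi+\Pi A^T+N .
$$

Different noise models can look the same from $y$. Define
$$
N_\Delta\equiv N-A\Delta-\Delta A^T,\qquad
\mathcal K\equiv\{\Delta=\Delta^T:\ \Delta_{yy}=0,\ \Delta_{yx}=0,\ N_\Delta\succeq0\}. \tag{4}
$$
*Model $\Delta$* is Eq. (3) with $N_\Delta$ in place of $N$, and with $\Delta$ added to the initial covariance. We make two assumptions.

* **(A1)** The state $s$ is observable from $y$.
* **(A2)** $N_\Delta\succ0$ for at least one $\Delta\in\mathcal K$. This holds, for example, if $N\succ0$.

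By (A2), $N_{yy}\succ0$, so a Schur complement turns $N_\Delta\succeq0$ into a Riccati inequality for $\Delta_{xx}$. We use the following classical fact about its solutions under observability [11,12]. The set $\mathcal K$ is convex and compact, with a least element $-P$ and a greatest element $\Delta_+$:
$$
-P\preceq\Delta\preceq\Delta_+\qquad\text{for all }\Delta\in\mathcal K. \tag{5}
$$
The matrix $P$ is the steady-state error covariance of the Kalman-Bucy estimate of $s$ from the past of $y$.

The initial state is Gaussian with zero mean and covariance $\succ P$. Thus the demon does not start with better knowledge than filtering could give it.

## II. Demon model

The demon has a memory $z$ of any finite dimension, and it sees $r=(y,z)$. Its equation of motion is
$$
\begin{pmatrix}dq\\ dz\end{pmatrix}=f_t(r)\,dt+S_t\,[\,d\beta-a_t(r)\,dt\,], \tag{6}
$$
where $\beta$ is a standard Brownian motion. Put $\mathsf B=\mathrm{diag}(B,I)$, so that $\mathsf Bf_t$ is a vector field on the joint phase space $(s,z)$.

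The first term of Eq. (6) is the lossless part, and it may draw on work sources. We require only Liouville's theorem:
$$
\nabla\cdot(\mathsf Bf_t)=0. \tag{7}
$$
This allows Hamiltonian forces, non-conservative forces, gyrators and one-way couplings.

The second term is the coupling to a heat bath of temperature $T$. The mean rate at which it delivers heat to the bath is, by the usual rule of stochastic energetics [18],
$$
kT\,\big\langle\,2|a_t|^2-\nabla\cdot(\mathsf BS_ta_t)\,\big\rangle. \tag{8}
$$
For example, let the memory have energy $H(z)$ and friction matrix $R$. Then $S=\sqrt{2kTR}$ and $a=S^T\nabla H/2kT$, and Eq. (8) becomes $\langle\nabla H^TR\nabla H-kT\,\mathrm{Tr}(R\nabla^2H)\rangle$. If some resistors are kept at other temperatures by Carnot machines, Eq. (8) gives the total heat that reaches the $T$-bath.

Following [3], we call the long-time average of Eq. (8) the *implementation cost* $\dot W_{\rm impl}$. We take the lower limit if the average does not converge. A demon *holds* $\Pi$ if $t^{-1}\int_0^t\langle ss^T\rangle\,dt'\to\Pi$.

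We impose the following regularity conditions:

* Between switching times, which do not accumulate, $f$, $a$ and $S$ are $C^1$. The $r$-derivatives of $f$ and $a$ are bounded on bounded time intervals.
* The variables $s(0)$, $z(0)$, $w$ and $\beta$ are independent, and $z(0)$ has finite variance and finite differential entropy.
* The second moment $\langle|s|^2+|z|^2\rangle$ grows subexponentially.

The last condition prevents the demon from using one real number as an infinite tape.

## III. Equivalent models and minimum heat theorem

In model $\Delta$, a demon that holds $\Pi$ in the true system holds $\Pi+\Delta$ (Appendix A). For a Gaussian state with this covariance, the entropy would increase without control at the rate
$$
\psi(\Pi,\Delta)\equiv\tfrac12\mathrm{Tr}\big[(\Pi+\Delta)^{-1}\mathcal L\Pi\big]
=\mathrm{Tr}A+\tfrac12\mathrm{Tr}\big[N_\Delta(\Pi+\Delta)^{-1}\big]. \tag{9}
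$$
For $\Pi\succ P$ we define $\Psi(\Pi)\equiv\max_{\Delta\in\mathcal K}\psi(\Pi,\Delta)$.

**Theorem 1.** *Assume (A1) and (A2). A demon can hold $\Pi$ only if $\Pi\succeq P$ and*
$$
u^T(\mathcal L\Pi)u=0\quad\text{whenever }B^Tu=0. \tag{10}
$$
*If Eq. (10) holds and $\Pi\succ P$, then*
$$
\inf\dot W_{\rm impl}=kT\,\Psi(\Pi), \tag{11}
$$
*where the infimum is over all demons of Section II that hold $\Pi$. It is approached by linear time-invariant demons with $n+1$ memory coordinates, each of which holds $\Pi$ exactly. Moreover,*
$$
\Psi(\Pi)=\mathrm{Tr}A+\tfrac12\inf\Big\{\mathrm{Tr}(N_{\Delta_+}\Lambda):\
\Lambda\succ(\Pi+\Delta_+)^{-1},\ \
\big[\Lambda A+A^T\Lambda+\Lambda N_{\Delta_+}\Lambda\big]_{xx}\prec0\Big\}. \tag{12}
$$

The theorem is a thermodynamic separation principle. The actuators decide, through Eq. (10), whether a covariance can be held. They play no part in its price. Neither nonlinearity nor a larger memory lowers that price.

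By Schur complements, both constraints in Eq. (12) are linear matrix inequalities in the pair $(\Pi,\Lambda)$. A quadratic performance requirement is linear in $\Pi$, and so is Eq. (10). Minimizing the heat over all $\Pi\succ P$ that meet such a requirement is therefore a single semidefinite program.

The construction of the demon has a simple interpretation. At the maximizing $\Delta$, the constraint $N_\Delta\succeq0$ has a Lagrange multiplier. The demon stores a noisy copy of the state whose precision matrix is this multiplier. By complementary slackness, the stored information concerns only directions in which that model has no noise, so keeping it is free.

We next treat a measurement with white noise, as in [3]:
$$
dx=Ax\,dt+B\,dq+N^{1/2}dw,\qquad dy=Hx\,dt+V^{1/2}dw'. \tag{13}
$$
Here $w'$ is independent of $w$, and $V\succ0$. The demon reads the integrated measurement $y$, which we may picture as a pointer. It cannot act on $y$, and the heat released by the sensor itself is not charged to it. The matrices $A$, $N$, $\Pi$ and $\Delta$ now refer to $x$ alone. Put
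$$
\mathcal K\equiv\{\Delta=\Delta^T:\ N_\Delta\succeq\Delta H^TV^{-1}H\Delta\}. \tag{14}
$$
The least element of this set is $-P$, where $P$ is the usual Kalman-Bucy error covariance.

**Theorem 2.** *In Eq. (13), let $(A,H)$ be observable, and assume that $N\succ0$ or that $A$ is Hurwitz. Let $\Pi\succ P$ satisfy Eq. (10). Then the infimum of $\dot W_{\rm impl}$ over all demons that hold the covariance of $x$ at $\Pi$ is $kT\Psi(\Pi)$, with $\mathcal K$ given by Eq. (14). It is approached by linear time-invariant demons.*

In both theorems the lower bound is monotone. A demon that holds any covariance $\preceq\Pi$, with $\Pi\succ P$, pays at least $kT\Psi(\Pi)$. For Eq. (13), take $\Delta=-P$ and use the Riccati equation $N_{-P}=PH^TV^{-1}HP$. Every demon that holds a covariance $\preceq P+\epsilon I$ then has
$$
\dot W_{\rm impl}\ \ge\ kT\Big[\mathrm{Tr}A+\frac{\mathrm{Tr}(PH^TV^{-1}HP)}{2\epsilon}\Big]. \tag{15}
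$$
Unless $HP=0$, the Kalman-Bucy limit cannot be reached at finite cost.

The proof also gives a finite-rate correction. The quantity $\langle\nabla\cdot(\mathsf BSa)\rangle$ is the total rate at which the bath relaxes the demon's coordinates. If it never exceeds $\nu$, and $0<\Psi<\nu$, then
$$
\dot W_{\rm impl}\ \ge\ \frac{kT\,\Psi}{1-\Psi/\nu}. \tag{16}
$$

## IV. Cooling with a noisy measurement

Consider the circuit of [3]:
$$
\tau\dot v=-v+Ri+\sqrt{2kTR}\,\dot w,\qquad v_{\rm meas}=v+\sqrt{V_{\rm meas}}\,\dot w',\qquad \tau=RC .
$$
Put $\sigma=2kTR/V_{\rm meas}$ and $\gamma=\sqrt{1+\sigma}$. A demon that holds $\langle v^2\rangle=kT_C/C$ extracts the power $\dot W=k(T-T_C)/\tau$.

With $\Delta=k\theta/C$, Eq. (14) reads $2(T+\theta)\ge\sigma\theta^2/2T$. Its solutions form the interval
$$
-T_{\min}\le\theta\le T_+,\qquad T_{\min}=\frac{2T}{\gamma+1},\qquad T_+=\frac{2T}{\gamma-1}.
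$$
Since $kT\psi=T\dot W/(T_C+\theta)$, Theorem 2 gives
$$
\inf\dot W_{\rm impl}=
\begin{cases}
T\dot W/(T_C-T_{\min}), & T_{\min}<T_C\le T,\\[2pt]
T\dot W/(T_C+T_+), & T_C\ge T .
\end{cases} \tag{17}
$$
The first line is Eq. (2). In the second line both sides are negative, because the demon works as a heat pump.

### A. Consequences

With direct access to $v$, the cost is Carnot's $T\dot W/T_C$. The net power supply $\dot W_{\rm impl}-\dot W$ is then quadratic in $T-T_C$ near equilibrium. With a noisy measurement, Eq. (17) makes it linear in $|T-T_C|$, with a different slope on each side. A small deviation from equilibrium has a first-order price.

Equation (17) also shows that no fixed model suffices in Eq. (1). Take two independent circuits, and cool one while heating the other. The model with $\theta=(-T_{\min},T_+)$ gives a strictly larger bound than $\Delta=0$, $\Delta=-P$ or $\Delta=\Delta_+$.

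Equation (2) extends to the quadratic Hamiltonians $\frac12x^TKx$ of Appendix B of [3], provided the demon acts along the dissipative direction. There $P=kT_{\min}K^{-1}$. For the target $\Pi=kT_CK^{-1}$ we have $\mathcal L\Pi=2k(T-T_C)D$, where $D\succeq0$ is the dissipation matrix. Hence for $T_{\min}<T_C<T$ the maximum is at $\Delta=-P$, and Eq. (2) holds with $\dot W=k\,\mathrm{Tr}(KD)(T-T_C)$.

### B. An explicit optimal demon

Let $Z_{\min}=R/(\gamma-1)$. For a conductance $G>0$, apply the control law
$$
\frac CG\,\frac{di}{dt}=-i-\frac{v_{\rm meas}}{Z_{\min}}. \tag{18}
$$
This is the maximum work law of [3], passed through a low-pass filter of bandwidth $g=G/C$. The $2\times2$ Lyapunov equation of the loop gives
$$
T_C=\frac{T+GR\,T_{\min}}{1+GR}.
$$
The Kalman-Bucy demon with gain $G$ reaches the same temperature. At this temperature, Eq. (17) equals $kTg$.

To realize Eq. (18), use the memory $z=i+gy/Z_{\min}$, which obeys $\dot z=-gi$. This flow contracts phase space at the rate $g$. To satisfy Eq. (7), add a coordinate $\zeta$ with energy $kT\zeta^2/2$, and let it expand at the same rate while a resistor damps it:
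$$
d\zeta=g\zeta\,dt-\nu\zeta\,dt+\sqrt{2\nu}\,d\beta,\qquad \nu>g .
$$
The heat rate is $kT\nu(\langle\zeta^2\rangle-1)=kTg/(1-g/\nu)$. This attains Eq. (16) for every $\nu>g$, and it tends to $kTg$ as $\nu\to\infty$. For this circuit, the price of cooling is thus $kT$ times the bandwidth of a single-pole filter.

## V. Physical implementation

### A. Switched circuits

Equation (7) allows any volume-preserving drift. When the demon is attached through ordinary terminals, this freedom can be realized with ideal switches and reactive elements. Such time-varying circuits belong to the class studied in [19].

**Proposition 1.** *In Theorem 1, let $y$ be the normalized voltages on capacitors at the demon's terminals, and let $B=(I,0)^T$. Then there are periodically switched circuits whose time-averaged covariances tend to $\Pi$ and whose costs tend to $kT\Psi(\Pi)$. They consist of capacitors (one of them variable), one inductor, and resistors at temperature $T$.*

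### B. Time-invariant circuits

The implementation in [3] does not sit behind a fixed sensor. It is wired to the capacitor, and its measurement noise is the Johnson-Nyquist noise of its own resistor $Z$, which is kept at a temperature $T_{\rm dem}<T$. This is why it reaches $T_{\min}$ at finite cost. We can determine the cheapest passive circuit that looks exactly like this resistor.

Let $Z$ be connected to $R$ through an $LC$ circuit, and let it absorb a finite power $\dot W=\int_0^\infty\dot W(f)\,df$. A *passive realization* of $Z$ is a finite, linear, time-invariant lossless network terminated in resistors, with the same impedance and noise as $Z$. The resistors are kept at positive temperatures by Carnot machines.

**Proposition 2.** *Among reciprocal passive realizations, the least cost is $T\dot W/T_{\rm dem}$. If gyrators are allowed, the infimum is*
$$
kT\int_0^\infty\ln\Big(1+\frac{\dot W(f)}{kT_{\rm dem}}\Big)df. \tag{19}
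$$

The integral in Eq. (19) is the information rate into the memory tape of [3]. The ordinary Landauer cost of that tape can therefore be approached at any rate of erasure. The larger cost postulated in [3] is correct for reciprocal circuits and false in general. The circuit that beats it is a cascade of absorbers on a circulator. This idea goes back to Ries's scheme for reaching the Landsberg limit of solar energy conversion [20].

For the maximum work demon, $\dot I_c=(\gamma-1)/2\tau$, $\dot W=kT_{\min}\dot I_c$ and $T_{\rm dem}=T_{\min}/2$ [3]. The least costs of holding $T_C=T_{\min}$ are as follows.

| Demon | Least $\dot W_{\rm impl}$ |
|---|---|
| Any demon wired to the capacitor (Theorem 1) | $kT\dot I_c$ |
| Passive realization of $Z_{\min}$ with gyrators | $4kT\dot I_c\big/\big(1+\sqrt{5-4/\gamma}\big)$ |
| Reciprocal passive realization of $Z_{\min}$ | $2kT\dot I_c$ |
| Any demon that reads only the noisy voltmeter (Eq. (15)) | $\infty$ |

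## VI. Discussion

Our main finding is that, for linear systems, partial observation changes the least cost of feedback in exactly one way. The second law must be applied to every noise model that the demon cannot rule out, and the most demanding of them sets the price. The Kalman-Bucy covariance then plays the part of absolute zero. The backward counterpart $\Delta_+$ limits the demon when it acts as a heat pump.

The table shows that the transfer entropy does not by itself determine the cost. The same steady state can cost $kT\dot I_c$, twice as much, or an infinite amount. The outcome depends on what the demon can touch and on the symmetry of its hardware.

The results have limits. We have not charged for the clock that drives the switches, or for imperfections of the lossless elements. Devices with jumps or state-dependent noise amplitudes lie outside our model. We have not found the exact cost when $\Pi-P$ is singular, beyond the lower bounds of Appendix A. The main open question is whether a maximum over equivalent models also gives the least cost for nonlinear systems.

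---

## Appendix A: The lower bound

**Proposition 3.** *Let $\Delta\in\mathcal K$. For any demon, the process $(y,q,z)$ has the same law in model $\Delta$ as in the true system. At each time, $\langle ss^T\rangle$ in model $\Delta$ equals its true value plus $\Delta$.*

**Proof.** Write $s=s^0+s^q$. Here $s^0=(y^0,x^0)$ is the motion with $q=0$, and $ds^q=As^q\,dt+B\,dq$ with $s^q(0)=0$.

Let $\Pi^0(t)$ be the true covariance of $s^0$. By Eq. (4), its covariance in model $\Delta$ is $\Pi^0(t)+\Delta$. For $t'\le t$, the matrix $\langle s^0(t)y^0(t')^T\rangle$ consists of the $y$-columns of $e^{A(t-t')}\Pi^0(t')$. It is unchanged, because the $y$-columns of $\Delta$ vanish.

Since $s^0$ is Gaussian, both models therefore have the same law of $y^0$. They also have the same conditional mean of $s^0(t)$ given $(y^0)_0^t$. In both models, $(s^q,q,z)$ is the same causal functional of $(y^0,z(0),\beta)$. This proves the first claim. It also shows that $\langle s^qs^{qT}\rangle$ and $\langle s^0s^{qT}\rangle$ are unchanged, which proves the second. ∎

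Taking $\Delta=-P$ shows that $\Pi\succeq P$ is necessary. If $B^Tu=0$, then $\frac{d}{dt}\langle(u^Ts)^2\rangle=u^T\mathcal L(\langle ss^T\rangle)u$. The time average of the right side tends to $u^T(\mathcal L\Pi)u$. A nonzero limit would make $\langle(u^Ts)^2\rangle$ negative or grow linearly, so Eq. (10) is necessary too.

The next inequality is a variational form of the entropy balance. We prove it by time reversal, in the manner of [21], so that no regularity of the density is needed.

**Proposition 4.** *Let $X\in\mathbb R^d$ solve $dX=b_t(X)\,dt+M_t[d\beta-a_t(X)\,dt]$, with coefficients as regular as those of Section II and with $\nabla\cdot b_t=\alpha$ constant. Let $X_0$ have finite variance and finite entropy $h(X_0)$. Then, for every field $\varphi$ as regular as $a$,*
$$
\alpha t+\int_0^t\Big\langle\nabla\cdot(M\varphi)-\tfrac12|a+\varphi|^2\Big\rangle dt'
\ \le\ \frac d2\ln\frac{2\pi e\langle|X_t|^2\rangle}{d}-h(X_0). \tag{A1}
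$$

**Proof.** Put $\omega=\beta-\int a\,dt$. Since $M_t$ is deterministic and piecewise $C^1$, the equation $dX=b\,dt+M\,d\omega$ can be solved forward or backward for each continuous path $\omega$. For fixed $\omega$, the map $X_0\mapsto X_t$ is a diffeomorphism with Jacobian $e^{\alpha t}$.

Let $\mathbb M$ be the product of Lebesgue measure for $X_0$ and Wiener measure for $\omega$. Let $\rho_0$ be the density of $X_0$. By Girsanov's theorem, the true law has the $\mathbb M$-density
$$
p=\rho_0(X_0)\exp\Big(-\int a\cdot d\omega-\tfrac12\int|a|^2dt'\Big).
$$
Hence $\langle\ln p\rangle=-h(X_0)+\frac12\int\langle|a|^2\rangle dt'$.

Let $\rho_1$ be the centered isotropic Gaussian density with second moment $\langle|X_t|^2\rangle$. Under the probability measure $e^{\alpha t}\rho_1(X_t)\mathbb M$, the path $\omega$ is Brownian and independent of $X_t$. Each $X_{t'}$ is a function of $X_t$ and of the increments of $\omega$ on $[t',t]$. An exponential local martingale run backward in time therefore shows that
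$$
\tilde p=e^{\alpha t}\rho_1(X_t)\exp\Big(\int\varphi\cdot\overleftarrow{d\omega}-\tfrac12\int|\varphi|^2dt'\Big)
$$
has $\mathbb M$-integral at most one. The arrow denotes the backward Itô integral.

Jensen's inequality gives $\langle\ln\tilde p\rangle\le\langle\ln p\rangle$. Finally,
$$
\int\varphi\cdot\overleftarrow{d\omega}=\int\varphi\cdot d\beta+\int\big[\nabla\cdot(M\varphi)-\varphi\cdot a\big]dt',
$$
and the first term on the right has zero mean. Substitution gives Eq. (A1). ∎

Now let a demon hold a covariance $\preceq\Pi$, where $\Pi\succ P$. Fix $\Delta\in\mathcal K$ and put $\Lambda=(\Pi+\Delta)^{-1}$. We apply Proposition 4 to $X=(s,z)$ in model $\Delta$, where Proposition 3 shows that the demon has the same cost.

By Eq. (7), $\alpha=\mathrm{Tr}A$. Choose $\varphi=N_\Delta^{1/2}\Lambda s$ for the system's noise and $\varphi=(2\theta-1)a$ for the demon's noise, with $\theta$ real. The integrand in Eq. (A1) becomes
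$$
\mathrm{Tr}(N_\Delta\Lambda)-\tfrac12\langle s^T\Lambda N_\Delta\Lambda s\rangle
-\theta^2\big\langle2|a|^2-\nabla\cdot(\mathsf BSa)\big\rangle-(1-\theta)^2\big\langle\nabla\cdot(\mathsf BSa)\big\rangle .
$$
The long-time average of $\langle ss^T\rangle$ in model $\Delta$ is $\preceq\Lambda^{-1}$. The right side of Eq. (A1) is at most $o(t)$. Dividing by $t$ and taking $\theta=1$, we get $\dot W_{\rm impl}\ge kT\psi(\Pi,\Delta)$. This is the lower bound of Theorem 1, in its monotone form.

If the relaxation rate never exceeds $\nu$, we get $\Psi\le\theta^2\dot W_{\rm impl}/kT+(1-\theta)^2\nu$ for every $\theta$. The choice $\theta=1-\Psi/\nu$ gives Eq. (16).

## Appendix B: Construction of the optimal demon

Let $\Pi\succ P$ satisfy Eq. (10). We first choose the covariance $\Gamma$ of $s$ conditional on the demon's memory. We then find a controller that maintains it, and finally a device that realizes the controller.

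For a symmetric $\Gamma$ with $\Gamma_{yy}\succ0$, put
$$
U=\big(-\Gamma_{xy}\Gamma_{yy}^{-1},\ I\big),\qquad E_\Delta=U(\Gamma+\Delta)U^T,\qquad E'=U(\mathcal L\Gamma)U^T,
$$
$$
\ell(\Gamma)=\tfrac12\mathrm{Tr}\big[\Gamma_{yy}^{-1}(\mathcal L\Gamma)_{yy}\big].
$$
The matrix $E_\Delta=E_0+\Delta_{xx}$ is the Schur complement of $\Gamma_{yy}$ in $\Gamma+\Delta$. Call $\Gamma$ *admissible* if $\Gamma\prec\Pi$, $E'\prec0$, and $\Gamma+\Delta\succ0$ for some $\Delta\in\mathcal K$.

Since $(\Gamma+\Delta)U^T=(0,I)^TE_\Delta$, we have
$$
E'=A_UE_\Delta+E_\Delta A_U^T+UN_\Delta U^T,\qquad A_U\equiv UA\,(0,I)^T .
$$
For admissible $\Gamma$, Lyapunov's theorem shows that $A_U$ is Hurwitz. The same equation then gives $E_\Delta\succ0$, and so $\Gamma+\Delta\succ0$, for *every* $\Delta\in\mathcal K$.

Write $\Lambda=(\Gamma+\Delta)^{-1}=\mathrm{diag}(\Gamma_{yy}^{-1},0)+U^TE_\Delta^{-1}U$. Then
$$
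\psi(\Gamma,\Delta)=\ell(\Gamma)+\tfrac12\mathrm{Tr}(E_\Delta^{-1}E'), \tag{B1}
$$
$$
\big[\Lambda A+A^T\Lambda+\Lambda N_\Delta\Lambda\big]_{xx}=\big[\Lambda(\mathcal L\Gamma)\Lambda\big]_{xx}=E_\Delta^{-1}E'E_\Delta^{-1}. \tag{B2}
$$

**Proposition 5.** *Over admissible $\Gamma$, $\ \inf\ell(\Gamma)=\inf\psi(\Gamma,\Delta_+)=\Psi(\Pi)$.*

**Proof.** For admissible $\Gamma$ and $\Delta\in\mathcal K$,
$$
\psi(\Pi,\Delta)\le\psi(\Gamma,\Delta)\le\psi(\Gamma,\Delta_+)\le\ell(\Gamma).
$$
The first inequality follows from Eq. (9) and $\Gamma\prec\Pi$. The other two follow from Eq. (B1), since $E'\prec0$ and $E_\Delta\preceq E_{\Delta_+}$. It remains to find admissible $\Gamma$ with $\ell(\Gamma)$ close to $\Psi(\Pi)$.

Fix $\kappa>0$, and let $\Delta$ maximize $2\psi(\Pi,\Delta)-\kappa\,\mathrm{Tr}\Delta$ over the compact set $\mathcal K$. Since $\mathcal K$ is convex, $\Delta$ also maximizes the linearization of this function at $\Delta$. Assumption (A2) is Slater's condition for that linear problem. Hence there is a multiplier $\Xi\succeq0$ such that, with $\Lambda_0=(\Pi+\Delta)^{-1}$,
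$$
\Xi N_\Delta=0,\qquad \big[\Lambda_0(\mathcal L\Pi)\Lambda_0+\Xi A+A^T\Xi\big]_{xx}=-\kappa I. \tag{B3}
$$

Set $\Lambda=\Lambda_0+\Xi+\epsilon I$ and $\Gamma=\Lambda^{-1}-\Delta$, with $\epsilon>0$. Then $\Gamma\prec\Pi$ and $\Gamma+\Delta\succ0$. We have $\Lambda_0(\mathcal L\Pi)\Lambda_0=\Lambda_0A+A^T\Lambda_0+\Lambda_0N_\Delta\Lambda_0$. Together with Eq. (B3), this gives
$$
\big[\Lambda A+A^T\Lambda+\Lambda N_\Delta\Lambda\big]_{xx}=-\kappa I+O(\epsilon),\qquad
\psi(\Gamma,\Delta)=\psi(\Pi,\Delta)+O(\epsilon).
$$
By Eq. (B2), $\Gamma$ is admissible for small $\epsilon$. By Eqs. (B1) and (B2),
$$
\ell(\Gamma)=\psi(\Pi,\Delta)+\tfrac\kappa2\mathrm{Tr}E_\Delta+O(\epsilon)\le\Psi(\Pi)+\tfrac\kappa2\mathrm{Tr}(\Pi+\Delta_+)+O(\epsilon).
$$
Let $\epsilon\to0$ and then $\kappa\to0$. ∎

Substituting $\Lambda=(\Gamma+\Delta_+)^{-1}$ and using Eq. (B2) turns Proposition 5 into Eq. (12).

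For the next step, let $z\in\mathbb R^n$ and $X=(s,z)$, and write $r=\mathsf CX$. Let $\Sigma$ be the covariance of $X$ for which $z$ and $s-z$ are uncorrelated, with covariances $\Pi-\Gamma$ and $\Gamma$. Put $\Sigma_r=\mathsf C\Sigma\mathsf C^T$.

**Proposition 6.** *For admissible $\Gamma$, there is a linear controller $(dq,dz)=\mathcal Ar\,dt+S\,d\beta$ whose closed loop is exponentially stable with stationary covariance $\Sigma$. With $S_r=\mathsf{CB}S$ and $j=\frac12\mathrm{Tr}(S_rS_r^T\Sigma_r^{-1})$, it satisfies*
$$
\mathrm{Tr}(\mathsf{CB}\mathcal A)=-\ell(\Gamma)-j. \tag{B4}
$$

**Proof.** Let $\Sigma'$ be the rate of change of $\Sigma$ when $q$ and $z$ are frozen. The covariances of $s$ and $s-z$ then change at the rates $\mathcal L\Pi$ and $\mathcal L\Gamma$. We must solve
$$
\Sigma'+\mathsf B\mathcal A\mathsf C\Sigma+\Sigma\mathsf C^T\mathcal A^T\mathsf B^T+\mathsf BSS^T\mathsf B^T=0. \tag{B5}
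$$

By Eq. (10), the quadratic form $\Sigma'$ vanishes on $\ker\mathsf B^T$. Hence $\Sigma'=\mathsf BF+F^T\mathsf B^T$ for some matrix $F$.

The space $\ker(\mathsf C\Sigma)$ consists of the linear functionals of $X$ that are uncorrelated with $r$. These are the combinations of the components of $U(s-z)$. On this space $\Sigma'$ is represented by $E'$, so it is negative definite. In particular, $\mathsf B^T$ is injective there.

We can therefore define a linear map $W$ on $\mathcal U=\mathsf B^T\ker(\mathsf C\Sigma)$ by
$$
W\mathsf B^Tu=-Fu,\qquad u\in\ker(\mathsf C\Sigma).
$$
Its quadratic form on $\mathcal U$ is $-\frac12u^T\Sigma'u$, which is positive definite. Extend $W$ to $\mathcal U^\perp$ as a large multiple of the identity, so that $W+W^T\succ0$.

Now $F+W\mathsf B^T$ vanishes on $\ker(\mathsf C\Sigma)$, so it equals $-\mathcal A\mathsf C\Sigma$ for some $\mathcal A$. This $\mathcal A$ and $S=(W+W^T)^{1/2}$ solve Eq. (B5).

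For stability, take $\Delta$ as in (A2). The controller does not read $x$, so $\Sigma+\mathrm{diag}(\Delta,0)$ solves the closed-loop Lyapunov equation of model $\Delta$. This solution is positive definite because $\Gamma+\Delta\succ0$. The noise term $\mathrm{diag}(N_\Delta,0)+\mathsf BSS^T\mathsf B^T$ is positive definite too. The closed-loop matrix, which is the same in all models, is therefore Hurwitz.

Finally, let $z_y$ be the part of $z$ that corresponds to $y$. Then
$$
r^T\Sigma_r^{-1}r=z^T(\Pi-\Gamma)^{-1}z+(y-z_y)^T\Gamma_{yy}^{-1}(y-z_y).
$$
It follows that $\frac12\mathrm{Tr}(\Sigma_r^{-1}\mathsf C\Sigma'\mathsf C^T)=\ell(\Gamma)$. Multiplying Eq. (B5) by $\frac12\mathsf C^T\Sigma_r^{-1}\mathsf C$ and taking the trace gives Eq. (B4). ∎

It remains to put this controller in the form of Eq. (6). Append to the memory an independent coordinate with $d\zeta=-j_0\zeta\,dt+\sqrt{2j_0}\,d\beta'$. This raises $j$ by $j_0$ and preserves Eq. (B4). For the enlarged controller, define
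$$
\lambda=1+\frac{\ell}{j},\qquad a=\frac\lambda2S_r^T\Sigma_r^{-1}r,\qquad f=\mathcal Ar+Sa. \tag{B6}
$$
The equations of motion are unchanged. We have $\nabla\cdot(\mathsf BSa)=\lambda j$, so Eq. (B4) gives $\nabla\cdot(\mathsf Bf)=0$. In the steady state $\langle2|a|^2\rangle=\lambda^2j$, and therefore
$$
\dot W_{\rm impl}=kT\lambda(\lambda-1)j=kT\,\ell\,(1+\ell/j).
$$
As $j_0\to\infty$ this tends to $kT\ell(\Gamma)$. With Proposition 5, the proof of Theorem 1 is complete.

## Appendix C: The case of a noisy measurement

Equation (13) is an instance of Eq. (3) with $s=(y,x)$. It is observable because $(A,H)$ is. Its noise matrix in model $\mathrm{diag}(0,\Delta)$ is
$$
\tilde N_\Delta=\begin{pmatrix}V&-H\Delta\\-\Delta H^T&N_\Delta\end{pmatrix},
$$
so Eq. (4) becomes Eq. (14).

If $N\succ0$, then (A2) holds with $\Delta=0$. If $A$ is Hurwitz, it holds with $\Delta=\epsilon\Delta_1$ for small $\epsilon>0$, where $A\Delta_1+\Delta_1A^T=-I$.

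For the lower bound, repeat the end of Appendix A with $\varphi=\tilde N_\Delta^{1/2}(0,\Lambda x)$ for the system's noise, where $\Lambda=(\Pi+\Delta)^{-1}$. Only the second moment of $x$ enters the integrand. The result is again $\dot W_{\rm impl}\ge kT\psi(\Pi,\Delta)$, in its monotone form, and Eq. (16) follows as before.

For the upper bound, first allow the demon to push the pointer, by adding a control $dq'$ to $dy$. Apply Theorem 1 with actuator matrix $\mathrm{diag}(I,B)$ and target $\mathrm{diag}(\rho I,\Pi)$, for $\rho>0$. The enlarged target satisfies Eq. (10), and its least cost is
$$
kT\Big[\Psi(\Pi)+\frac{\mathrm{Tr}V}{2\rho}\Big].
$$
In particular, Eq. (12) for the enlarged system computes $\Psi(\Pi)$.

The push can be removed, because $y$ does not act on the system. Let the demon accumulate $q'$ in an additional memory coordinate $z'$, with a Gaussian initial value, and let it use $y+z'$ wherever it used the pushed pointer. Derivatives with respect to $z'$ replace those with respect to $y$, so Eqs. (7) and (8) are unchanged. The second moments of $y$ and $z'$ grow at most quadratically. Letting $\rho\to\infty$ proves Theorem 2.

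## Appendix D: Circuit realizations

**Proof of Proposition 1.** Take a demon of the form (B6) with $\lambda>0$. Here $\mathsf{CB}=I$, so it acts on $r$ by
$$
dr=Fr\,dt+S\big(d\beta-\tfrac12S^TMr\,dt\big),\qquad \mathrm{Tr}F=0,\qquad M=\lambda\Sigma_r^{-1}.
$$
Rescale $\zeta$ so that $\det M=1$. Choose $O$ with $O^TO=M$ and $\det O=1$, such that $OSS^TO^T$ is diagonal. In the coordinates $Or$, the second term describes independent elements of energy $kT(Or)_m^2/2$, each relaxing through its own resistor.

Let one memory coordinate be the normalized flux of an inductor, and let all other coordinates of $r$ be normalized capacitor charges. Connecting the inductor to a capacitor rotates their plane through any chosen angle. These rotations generate all rotations of $r$.

Next, change one capacitance by a factor $\mu^{-2}$, allow a quarter oscillation, and restore it. This maps $(\text{charge},\text{flux})$ to $(\text{flux}/\mu,\,-\mu\,\text{charge})$. By the singular value decomposition, every matrix of determinant one is thus a finite product of lossless strokes. The strokes can be made arbitrarily short by choosing a small inductance.

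Now repeat the following cycle:

1. Apply $Oe^{hF}$.
2. Connect the resistors briefly, with their values scaled to reproduce the relaxation of a time $h$.
3. Apply $O^{-1}$.
4. Disconnect everything and wait for a time $h$.

When steps 1–3 are instantaneous, this is a splitting scheme for the closed loop. Its transition matrix is $I+h\mathbb A+O(h^2)$, where $\mathbb A$ is the Hurwitz closed-loop matrix. Its noise covariance is $h$ times the closed-loop noise matrix, up to $O(h^2)$. Hence it is stable for small $h$, and its covariance and heat per unit time converge to those of the demon.

For fixed $h$, the transition matrix, noise covariance and heat of a cycle converge to their instantaneous values as steps 1–3 are shortened. The state stays bounded in mean square during these steps, so the time averages converge as well. ∎

**Proof of Proposition 2.** Number the resistors $0,1,\ldots,m$, where $0$ is $R$ and $T_0=T$. At each frequency, the lossless network joining them has a unitary scattering matrix $\mathsf U$. Put $t_{jl}=|\mathsf U_{jl}|^2$. By Nyquist's formula, resistor $j$ receives a wave of temperature $T_j'=\sum_lt_{jl}T_l$. The cost is $kT\int_0^\infty\phi\,df$, where
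$$
\phi=\sum_{j\ge1}\big(T_j'/T_j-1\big).
$$

Let $t(f)$ be the power transmission between $R$ and $Z$, so that $\dot W(f)=kt(T-T_{\rm dem})$. Since the realization has the impedance and noise of $Z$,
$$
\sum_{j\ge1}t_{0j}=t,\qquad\sum_{j\ge1}t_{0j}T_j=t\,T_{\rm dem}.
$$
By convexity, $\sum_{j\ge1}t_{0j}/T_j\ge t/T_{\rm dem}$.

*Reciprocal networks.* Here $t_{jl}=t_{lj}$, so $\sum_{j,l\ge1}t_{jl}(T_l/T_j-1)\ge0$. Therefore
$$
\phi\ge\sum_{j\ge1}t_{0j}(T/T_j-1)\ge\frac{\dot W(f)}{kT_{\rm dem}}.
$$
The resistor $Z$ itself attains this bound.

*General networks.* Let $\Theta=\mathsf U\,\mathrm{diag}(T_j)\,\mathsf U^*$, whose diagonal entries are the $T_j'$. Deleting row and column $0$ leaves a minor equal to $(\Theta^{-1})_{00}\det\Theta$. Using $u-1\ge\ln u$ and Hadamard's inequality,
$$
\phi\ge\ln\frac{(\Theta^{-1})_{00}\det\Theta}{\prod_{j\ge1}T_j}
=\ln\Big(T\sum_{j\ge0}\frac{t_{0j}}{T_j}\Big)
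\ge\ln\Big(1+\frac{\dot W(f)}{kT_{\rm dem}}\Big).
$$

To approach this bound, use a circulator matched to $Z$. It sends the incoming wave through $m$ reflecting stages and then into a matched resistor at $T_{\rm dem}$. The noise of that last resistor is the outgoing wave, so the circuit looks exactly like $Z$.

Choose levels $e_1>\dots>e_m>0$ and an integer $p\ge1$. Stage $j$ is a resistor at $T_j=T_{\rm dem}+e_j/k$, behind a lossless filter with power transmission
$$
t_j(f)=\frac{\dot W(f)^p}{\dot W(f)^p+e_j^p}.
$$
This is an even rational function with values in $[0,1)$, so the filter exists by Darlington's theorem [22].

The wave enters at temperature $\theta_0=T_{\rm dem}+\dot W(f)/k$ and leaves stage $j$ at $\theta_j=(1-t_j)\theta_{j-1}+t_jT_j$. Thus
$$
\phi=\sum_{j=1}^mt_j\Big(\frac{\theta_{j-1}}{T_j}-1\Big)+\frac{\theta_m}{T_{\rm dem}}-1 .
$$
As $p\to\infty$, $\theta_j\to\min(\theta_0,T_j)$ for almost every $f$. Then $\phi$ tends to an upper Riemann sum for $\int_{T_{\rm dem}}^{\theta_0}d\theta/\theta$. This sum converges to $\ln(\theta_0/T_{\rm dem})$ as the levels fill the range of $\dot W(f)$.

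Both limits pass under the integral over $f$. The first is dominated because $t_j\le\dot W(f)/e_j$, and the second because the Riemann sum is at most $\dot W(f)/kT_{\rm dem}$. ∎

For the maximum work demon, a direct calculation gives
$$
\frac{\dot W(f)}{kT_{\rm dem}}=\frac{4\gamma(\gamma-1)}{\gamma^2+(2\pi f\tau)^2}.
$$
The integral in Eq. (19) is then $\big(\sqrt{\gamma(5\gamma-4)}-\gamma\big)/2\tau$, which yields the second entry of the table.
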